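# Multiple Strip Packing with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider packing rectangles into $k$ strips of width one when a partial order prescribes which rectangles must end before others begin. For one strip it is known that no constant ratio is possible online, nor in polynomial time unless $\mathcal P=\mathcal{NP}$. We show that a second strip removes this obstacle: for every $k\ge2$ there is a polynomial-time algorithm with absolute ratio $7$. As $k$ grows we obtain ratio $1+T_\infty+o(1)$, where $T_\infty=1.691\ldots$ is the harmonic constant. Our algorithms work online, learning the width and height of a rectangle only when its predecessors are complete. No online algorithm, even a randomized one, beats $1+T_\infty$ for any $k$. The same holds for polynomial-time offline algorithms, assuming a hypothesis of Bazzi and Norouzi-Fard and $\mathcal P\ne\mathcal{NP}$. If an additive multiple of the longest chain is allowed, the optimal deterministic online ratio is exactly $2$ for two strips and $T_\infty+k^{-1+o(1)}$ for $k$ strips.

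**Key words:** strip packing, precedence constraints, scheduling in grids, online algorithms

## 1 Introduction

In Multiple Strip Packing (MSP), a list $L$ of $n$ rectangles with widths $w(r)\in(0,1]$ and heights $h(r)>0$ must be placed, without rotation or overlap, in strips $S_1,\dots,S_k$ of width one. The largest height used is to be minimized. Strips model the clusters of a grid, rectangles model parallel jobs, and the vertical axis is time. Jobs in a grid often need the output of other jobs, so we add a partial order $\prec$ on $L$. If $y(r)$ is the starting time (bottom edge) of $r$, then $r\prec r'$ requires $y(r)+h(r)\le y(r')$, whichever strips are used. Bougeret et al. [3] found that the additive term of their scheme for MSP improves when there are many strips. We ask what additional strips are worth under precedence constraints.

Let $OPT(L)$ be the optimal height, $A(L)$ the height produced by an algorithm $A$, and $SIZE(L)$ the total area. Let $P(L)\le OPT(L)$ be the largest total height of a chain. For $\alpha,\beta\ge0$ we say that $A$ has *guarantee* $(\alpha,\beta)$ if
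$$A(L)\le\alpha\,OPT(L)+\beta\,P(L)\quad\text{for all }L,$$
with $A(L)$ replaced by its expectation if $A$ is randomized. Then $A$ has *asymptotic ratio* $\alpha$. Without precedence constraints $P(L)=h_{\max}$, so this is the usual notion. *Absolute ratio* $\alpha$ means guarantee $(\alpha,0)$; thus guarantee $(\alpha,\beta)$ implies absolute ratio $\alpha+\beta$. By an optimal ratio we mean the infimum of the achievable ones.

A rectangle is *released* when its last predecessor is complete, or at time $0$ if it has none. An *online* algorithm learns of a rectangle, including its width and height, at its release. It may start the rectangle then or later, and cannot move or interrupt it afterwards. We use the sequence $t_1=1$, $t_{i+1}=t_i(t_i+1)$, for which
$$\sum_{i=1}^d\frac1{t_i+1}=1-\frac1{t_{d+1}},\qquad T_\infty:=\sum_{i\ge1}\frac1{t_i}=1.691\ldots$$

A related problem is Multiple Cluster Scheduling, where the processors of a job lie in one cluster but need not be consecutive. All our results hold for it too: the packings we construct are contiguous, and no lower estimate of a height uses contiguity.

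**Known Results.** Without precedence constraints, Zhuk [17] ruled out absolute ratios below $2$ unless $\mathcal P=\mathcal{NP}$. Bougeret et al. [3] reached ratio $2$ and gave an AFPTAS, whose additive term drops to $O(h_{\max})$ for $k\ge128/\varepsilon^3$. Faster algorithms are due to Jansen and Rau [12] and, for clusters, to Edler et al. [8].

With precedence constraints and all widths equal to one, Graham's list scheduling has ratio $2$ [11]. For one strip and unit heights, Garey et al. [10] obtained ratio $2.7$ up to an additive constant. For one strip and arbitrary heights, Augustine et al. [1] gave an $O(\log n)$-approximation. For one cluster, logarithmic online ratios were obtained by Perotin et al. [15] and by Das and Sun [6]. The latter also prove an $\Omega(\log n)$ lower bound for randomized online algorithms, and exclude constant offline ratios unless $\mathcal P=\mathcal{NP}$. Their instances use only very thin and full-width jobs, so these lower bounds apply to one strip.

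If processors need not be consecutive, constant ratios are known for one cluster when widths are bounded away from one [14], and for several clusters when the scheduler may choose the widths [7]. We know of no earlier constant ratio for rigid rectangles in $k\ge2$ strips or clusters. The difficulty is fragmentation: one thin, tall rectangle in each strip blocks all full-width rectangles.

**Our Results.** We give a polynomial-time online algorithm with absolute ratio $7$ for every $k\ge2$. Our main algorithm has guarantee $(T_\infty+\varepsilon,1+\varepsilon)$ once $k$ exceeds a threshold of order $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$. Conversely, every online guarantee satisfies $\alpha\ge T_\infty$ and $\alpha+\beta\ge1+T_\infty$. This determines the whole trade-off between $\alpha$ and $\beta$ as $k\to\infty$. Under the hypothesis of [2] and $\mathcal P\neq\mathcal{NP}$, polynomial-time offline algorithms obey the same two inequalities.

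For deterministic online algorithms the optimal ratios are as follows.

| Strips | Absolute ratio | Asymptotic ratio |
|---|---|---|
| $k=1$ (known [6]) | unbounded | unbounded |
| $k=2$ | between $3$ and $7$ | $2$ |
| $k\to\infty$ | $1+T_\infty+o(1)$ | $T_\infty+k^{-1+o(1)}$ |

We do not determine the optimal absolute ratio for any fixed $k\ge2$.

**Organisation of the Paper.** Section 2 shows how a stack prevents fragmentation and gives ratio $7$. Section 3 uses many stacks to reach $1+T_\infty+\varepsilon$. Section 4 treats the asymptotic ratio for every $k\ge2$, and Section 5 contains the lower bounds.

## 2 A stack-based algorithm

We begin with three tools. A *weight function* $W:(0,1]\to(0,1]$ has *bound* $T$ if widths of sum at most $1$ always have total weight at most $T$. Write $W(r)=W(w(r))$. Integrating over the horizontal lines of an optimal packing gives
$$\sum_{r\in L}W(r)h(r)\le Tk\,OPT(L).\tag{1}$$

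The second tool is Graham's argument [11].

**Lemma 1.** *Consider a packing and a set $B$ of times, of measure $|B|$. Suppose that every rectangle $r$ spends time at most $\beta h(r)$ outside $B$ between its release and its completion. Then the packing has height at most $|B|+\beta P(L)$.*

*Proof.* Take a rectangle that completes last, and repeatedly pass to a predecessor that completes last. This gives a chain whose intervals from release to completion tile the whole time range. ∎

The third tool is a *stack*. When a rectangle starts, we push it and position it by a bin packing rule such as First Fit or Next Fit. The bins are strips, filled from the left. The rectangle keeps its space until it is popped, which happens at or after its completion. A pop undoes the most recent remaining placement. Hence the layout is always the one that the rule produces from the current stack, read from bottom to top.

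**Lemma 2.** *Let $k\ge2$. If a stack placed by First Fit has total width less than $k/2$, then any further rectangle fits into one of the $k$ strips.*

*Proof.* Otherwise all $k$ strips are non-empty. Any two non-empty bins of a First Fit packing hold more than $1$ together, so the total width exceeds $k/2$. ∎

This is the only step of this section that fails for $k=1$. It remains to make rectangles leave in the reverse order of their starts. For this we use dyadic starting times, a device also found in [6, 15]. Let $\ell(r)=2^j$, $j\in\mathbb Z$, satisfy $h(r)\le\ell(r)<2h(r)$.

**Algorithm 1.** At each time $\tau$:

1. Pop all rectangles whose slot ends at $\tau$.
2. Examine the released, unstarted rectangles $r$ with $\tau\in\ell(r)\mathbb Z$ by non-increasing $\ell(r)$. If the stack has width less than $k/2$, start $r$, push it by First Fit, and give it the *slot* $[\tau,\tau+\ell(r))$. Otherwise refuse $r$ for now.

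**Theorem 2.** *For $k\ge2$, Algorithm 1 produces a packing of height at most $4\,SIZE(L)/k+3P(L)\le7\,OPT(L)$.*

*Proof.* When $r$ is examined at time $\tau$, every slot on the stack contains $\tau$. If such a slot were shorter than $\ell(r)$, then $\tau$ would be a multiple of its length. The slot would therefore begin at $\tau$, contrary to the order of examination. Since dyadic intervals are nested or disjoint, every slot on the stack contains $[\tau,\tau+\ell(r))$. Thus Step 1 removes rectangles only from the top, and Lemma 2 shows that the packing is feasible.

Let $B$ be the set of times at which the stack has width at least $k/2$. Then
$$|B|\le\frac2k\sum_r w(r)\ell(r)\le\frac{4\,SIZE(L)}k.$$
If $r$ is refused at $\tau$, the containment above gives $[\tau,\tau+\ell(r))\subseteq B$. In particular $r$ is eventually started. Outside $B$ it waits less than $\ell(r)$ for its first examination and runs for at most $h(r)$. Apply Lemma 1 with $\beta=3$. ∎

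This algorithm and the two below start, pop or admit rectangles at only $O(n)$ moments. The next such moment is easily computed, so all three run in polynomial time on rational input.

## 3 Ratio $1+T_\infty+\varepsilon$ for a large number of strips

Algorithm 1 loses by rounding heights, by waiting for dyadic times, and by measuring load with plain widths. We reduce these losses by running many stacks side by side. Each stack costs one partly filled strip, which is affordable for large $k$.

### 3.1 Classes of widths

We use the harmonic weights of Lee and Lee [13], with few classes as in Woeginger [16]. We include a proof of the form we need.

**Lemma 3.** *For every $d\ge1$ there are a partition of $(0,1]$ into at most $3d$ classes and a weight function $W$ with bound $T_\infty+1/t_{d+1}$, such that in a Next Fit packing of widths from one class, every bin but the last has weight at least $1$.*

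*Proof.* Write $I_m=(\frac1{m+1},\frac1m]$. For each $m\in\{t_i,t_i+1:i\le d\}$, make $I_m$ a class with weight $1/m$. Next Fit closes a bin of this class only when it holds $m$ items. The rest of $(0,1]$ consists of at most $d$ maximal intervals, each with a right endpoint $1/m$ where $m=t_i+2$ for some $i$. Make each a class with $W(x)=xm/(m-1)$. A closed bin of this class is filled above $1-1/m$, so its weight exceeds $1$.

The definitions give, for $i\le d$,
$$W(x)\le\Bigl(1+\frac1{t_i+1}\Bigr)x\qquad\text{if }x\le\frac1{t_i+1}.\tag{2}$$
Consider widths of sum at most $1$. Suppose that some $I_{t_i}$ with $i\le d$ contains none of them, and take the least such $i$. Remove one width from each of $I_{t_1},\dots,I_{t_{i-1}}$. The remaining widths sum to at most $1/t_i$, so each is at most $1/(t_i+1)$. By (2) they weigh at most $1/t_i+1/t_{i+1}$, and the total weight is less than $T_\infty$.

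Otherwise remove one width from each of $I_{t_1},\dots,I_{t_d}$. The remaining widths sum to at most $1/t_{d+1}$ and by (2) weigh at most $2/t_{d+1}$. The total is at most $T_\infty+1/t_{d+1}$. ∎

### 3.2 Nested slots

The next lemma moves any time interval slightly so that it falls into one of a few nested families. The number of families does not depend on the range of heights. Shifting dyadic grids by fractions with odd denominator is a known device; see Chan [5]. The lemma plays a role similar to the offline boxing of intervals by Buchsbaum et al. [4].

**Lemma 4.** *Let $q=2^b$ with $b\ge2$. To every time $s\geq0$ and height $h>0$ one can assign a slot $[a,e)$ and one of $b(q-1)$ colours such that*
$$s<a,\qquad a+h\le e\le s+\Bigl(1+\frac4{q-1}\Bigr)h,$$
*and any two slots of the same colour are nested or disjoint.*

*Proof.* For $j\in\mathbb Z$ and $c\in\{0,\dots,q-2\}$ define the grid
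$$G(j,c)=2^j\Bigl(\mathbb Z+\frac c{q-1}\Bigr).$$
Since $\frac{qc}{q-1}=c+\frac c{q-1}$, we have $G(j,c)\subseteq G(j-b,c)$.

Choose $j$ with $h\le2^j<2h$ and put $u=2^j/(q-1)$. Let $e$ be the least multiple of $u$ with $e\ge s+h+u$. It belongs to $G(j,c)$ for a unique $c$. Set
$$a=e-2^{j-b}\lceil h/2^{j-b}\rceil,$$
and assign the colour $(c,\ j\bmod b)$. The stated inequalities follow from $h\le e-a<h+u$ and $e<s+h+2u$.

Since $e-a\le2^j$, the slot is a final segment of a cell of $G(j,c)$. So two slots with the same $c$ and $j$ are nested or disjoint. Now consider another slot of the same colour with exponent $j'<j$. It lies in one cell of $G(j',c)$, whereas $a,e\in G(j-b,c)\subseteq G(j',c)$. Hence it lies inside $[a,e)$ or is disjoint from it. ∎

### 3.3 The algorithm

Given $0<\varepsilon\le1$, let $q=2^b$ be the least power of two with $q-1\ge15/\varepsilon$. Take the classes and weights of Lemma 3 for the least $d$ with $t_{d+1}\ge q$. Since $t_{i+1}\ge t_i^2$, we have $d=O(\log\log q)$. Put
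$$g=3db(q-1),\qquad K=k-g,\qquad k_0(\varepsilon)=qg.$$
We keep one stack for each pair of a class and a colour, so there are at most $g$ stacks.

A rectangle is first *admitted*, which fixes its slot, and receives its position only when the slot begins. The *load* is the total weight of the admitted rectangles whose slots have not yet ended.

**Algorithm 3.** At each time $\tau$:

1. Pop all rectangles whose slot ends at $\tau$. Return emptied strips to a common pool.
2. While the load is less than $K$ and some released rectangle $r$ has not been admitted, admit $r$. Give it the slot and colour of Lemma 4 for $(\tau,h(r))$.
3. Start the rectangles whose slot begins at $\tau$, by non-increasing slot length. Push each on the stack of its class and colour using Next Fit, taking a strip from the pool when necessary.

**Theorem 4.** *For $k\ge k_0(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon))$, Algorithm 3 has guarantee $(T_\infty+\varepsilon,1+\varepsilon)$ and absolute ratio $1+T_\infty+\varepsilon$.*

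*Proof.* When a rectangle is pushed, its slot meets every slot already on its stack. Each of those began earlier, or began at the same time and is at least as long. By Lemma 4 each contains the new slot. Thus rectangles leave every stack from the top.

The load is always less than $K+1$, and so is the total weight on the stacks. By Lemma 3, all strips of a stack except its last have weight at least $1$. There are at most $K$ such strips in total, and at most $g$ last strips. Hence $k$ strips suffice.

Put $x=1/(q-1)\le\varepsilon/15$, and let $B$ be the set of times with load at least $K$. A rectangle $r$ contributes to the load for time at most $(1+4x)h(r)$. From (1) and $k/K\le q/(q-1)$ we get
$$|B|\le(1+4x)\Bigl(T_\infty+\frac1q\Bigr)\frac q{q-1}\,OPT(L)=(1+4x)\bigl(T_\infty+(1+T_\infty)x\bigr)OPT(L).$$
A released rectangle waits for admission only during $B$, and is complete at most $(1+4x)h(r)$ after admission. Lemma 1 and $x\le1/15$ now give
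$$A(L)\le(T_\infty+11x)\,OPT(L)+(1+4x)P(L),$$
which implies both claims. ∎

## 4 The asymptotic ratio

For small $k$ we cannot afford many stacks. We now remove almost all loss from height rounding with a single stack, at the price of a larger multiple of $P(L)$. Rectangles of different heights take turns according to a clock, and the clock is stopped only while the strips are well filled. Fix $q=2^b$ with $b\ge1$.

**Rounding.** If $2^{j-1}<h(r)\le2^j$, round $h(r)$ up to the nearest value
$$\bar h(r)=2^{j-1}\Bigl(1+\frac{c+1}q\Bigr),\qquad c\in\{0,\dots,q-1\}.$$
We call $(j,c)$ the *kind* of $r$. Note that $\bar h(r)\le(1+1/q)h(r)$ and $\bar h(r)\le2^j$.

**Turns.** The *turns* of kind $(j,c)$ are the clock intervals
$$[z2^j,(z+1)2^j)\qquad\text{with }z\ge0,\quad z\equiv1+2qc\pmod{2q^2}.$$
As $z$ is odd, the left endpoint determines $j$, $z$ and $c$. So distinct turns have distinct left endpoints.

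**Lemma 5.** *If two distinct turns intersect, then one contains the other. The rounded height of the inner kind is at most $1/q$ times that of the outer kind.*

*Proof.* Turns are dyadic intervals, so they are nested. Let the outer one have parameters $j,z$ and the inner one $j',z'$, where $j'<j$. Then $z=\lfloor z'/2^{j-j'}\rfloor$ is odd, so bit number $j-j'$ of $z'$ is $1$. Since $z'\equiv1\pmod{2^{b+1}}$, its bits $1,\dots,b$ are $0$. Thus $j-j'\ge b+1$, that is, $2^{j'}\le2^{j-1}/q$. ∎

**Placement.** We use one of two rules, each with a weight function $W$, a bound $T$ and a threshold $K$.

- First Fit, with $W(x)=x$, $T=1$ and $K=k/2$.
- Next Fit separately in each class of Lemma 3, for the least $d$ with $t_{d+1}\ge k$. Here $T=T_\infty+1/k$ and $K=k-3d$. This rule is available if $k>3d$.

With either rule, a rectangle can be pushed whenever the stack has weight less than $K$. For the first rule this is Lemma 2. For the second, the weight after the push is less than $K+1$, so at most $K+3d$ strips are used. Choose the rule with the smaller value of $Tk/K$ and call this value $\mu_k$. Then
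$$\mu_k\le2,\qquad\mu_k\le T_\infty+O\Bigl(\frac{\log\log k}k\Bigr).$$

A rectangle *expires* $\bar h(r)$ units of real time after its start.

**Algorithm 5.** Keep a set $F$, initially empty, and a clock, initially at $0$. The clock runs at unit speed while $F$ is empty and stands still otherwise. At each time:

1. While the top rectangle has expired, pop it.
2. If the clock has just reached the left endpoint of a turn, let $F$ be the set of released, unstarted rectangles of that kind.
3. While $F\ne\emptyset$ and the stack has weight less than $K$, remove a rectangle from $F$, start it and push it.

**Lemma 6.** *Every rectangle $r$ stays on the stack for time at most $\frac{q+1}{q-1}h(r)$.*

*Proof.* Call the rectangles started in the same turn at the same time a *batch*. They are consecutive on the stack and expire together, so they are popped together. If a batch does not exhaust $F$, the stack has weight at least $K$ until that batch is popped. Hence the stack never holds two batches of the same turn.

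We claim that the turns of the batches on the stack are nested, shrinking from bottom to top. Assume this holds when a new batch is about to be pushed in turn $I$. The clock shows the left endpoint $\theta$ of $I$. Suppose that some turn on the stack ends at or before $\theta$. Then so does the turn of the top batch. Since that batch was started, the clock has advanced by at least the length of its turn, and real time by at least as much. So it has expired and would have been popped, a contradiction. Thus all turns on the stack begin before $\theta$ and end after it. By Lemma 5 they contain $I$, which proves the claim.

We now show by induction on the rounded height $\bar h$ that a batch stays for at most $\bar hq/(q-1)$. If it is not popped when it expires, some batch lies directly above it. By Lemma 5 that batch has rounded height at most $\bar h/q$, so by induction it leaves within time $\bar h/(q-1)$. The expired batch is popped at the same moment. Finally, use $\bar h(r)\le(1+1/q)h(r)$. ∎

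**Theorem 6.** *For every $k\ge2$ and $0<\varepsilon\le1$ there is a deterministic online algorithm with*
$$A(L)\le(\mu_k+\varepsilon)\,OPT(L)+O(\varepsilon^{-2})P(L).$$

*Proof.* Run Algorithm 5 with the least power of two $q\ge1+4/\varepsilon$. Let $B$ be the set of times at which the stack has weight at least $K$. Lemma 6 and (1) give
$$|B|\le\frac{q+1}{q-1}\,\mu_k\,OPT(L)\le(\mu_k+\varepsilon)\,OPT(L).$$
Outside $B$ the clock is running. After the release of a rectangle $r$ of kind $(j,c)$, the clock advances by at most $2q^2\cdot2^j<4q^2h(r)$ before $r$ enters $F$. Then $r$ starts before the clock moves again. Apply Lemma 1 with $\beta=4q^2+1$. ∎

## 5 Lower bounds

All three constructions use the classical widths from [13]. Fix $d$ and set
$$\omega_0=\frac1{2t_{d+1}},\qquad\omega_i=\frac1{t_i+1}+\frac{\omega_0}d\quad(1\le i\le d),\qquad T_d=\sum_{i=1}^d\frac1{t_i}.$$
A rectangle of width $\omega_i$ has *type* $i$. For $i\ge1$, a strip can run at most $t_i$ rectangles of type $i$ at once. On the other hand, $\sum_{i=0}^d\omega_i=1$, so each strip can be divided into *lanes*, one for each type. A good packing runs the types side by side in these lanes. We force the algorithm to run them one after another.

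### 5.1 Randomized online algorithms

Here we hide the important rectangles among identical ones, as is usual for online precedence constraints; compare [9].

**Theorem 7.** *For any $k$, if a randomized online algorithm has guarantee $(\alpha,\beta)$, then $\alpha\ge T_\infty$ and $\alpha+\beta\ge1+T_\infty$.*

*Proof.* For $i=1,\dots,d$, block $i$ consists of $kM^2$ rectangles of type $i$ and height $1/M^2$. Independently in each block, choose $M$ *keys* uniformly at random. The keys of block $i$ precede all of block $i+1$. The keys of block $d$ precede one final rectangle of type $0$ and height $1$. Packing the keys one after another, and then everything else in the lanes, gives $OPT(L)\le1+d/M$.

Fix the algorithm's random choices and the keys of the blocks before $i$. Until all keys of block $i$ are complete, the algorithm acts as on the instance truncated after block $i$. Order that block by starting times in the truncated run. This order is independent of its keys, so the last key has expected position $(kM^2+1)M/(M+1)$. At most $kt_i$ rectangles of the block run at once. The expected time from the release of the block to the completion of its keys is therefore at least $\frac M{M+1}\cdot\frac1{t_i}$. Summing gives
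$$1+\frac M{M+1}T_d\le(\alpha+\beta)\Bigl(1+\frac dM\Bigr).$$
Without the final rectangle we have $P(L)=d/M^2$, and obtain
$$\frac M{M+1}T_d\le\alpha\Bigl(1+\frac dM\Bigr)+\frac{\beta d}{M^2}.$$
Let $M\to\infty$ and then $d\to\infty$. ∎

### 5.2 Deterministic online algorithms

An adaptive adversary can also keep one strip almost unused. Define
$$m_i=(k-1)t_i+1,\qquad\sigma_k=\sum_{i\ge1}\frac k{m_i}.$$
Then $\sigma_2=2$. Every term is at least $1/t_i$ and the second is $\frac12+\frac1{4k-2}$, so $\sigma_k\ge T_\infty+\frac1{4k-2}$. Our construction builds on the chains at different scales, interrupted by flat full-width rectangles, used for one strip in [1, 6]. We replace each link of such a chain by a row whose size depends on the algorithm.

**Theorem 8.** *For $k\ge2$, if a deterministic online algorithm has guarantee $(\alpha,\beta)$, then $\alpha\ge\sigma_k$ and $\alpha+\beta\ge1+\sigma_k$.*

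*Proof.* Fix large integers $R$ and $H$. Put $m=m_d$, $D=2t_dm^2R$ and $G=d(kH/R+1)$. A *bar* is a rectangle of width $1$ and height $1/(GRD^R)$.

*The instance.* A *gadget* of type $i$ consists of $R$ threads released together. Thread $s\in\{1,\dots,R\}$ has $D^s$ rows of type-$i$ rectangles of height $D^{-s}$. Each row precedes its own bar, and this bar precedes the next row of the thread.

The size of a row of thread $s$ is chosen at its release time $\tau$. Let $a$ count the rectangles in rows of threads $1,\dots,s-1$ of this gadget that started before $\tau$ and end after $\tau$. The row gets $m_i-a$ rectangles. For a first row $a=0$. For any other row a bar has just occupied a whole strip, so $a\le(k-1)t_i$. Thus each row has between $1$ and $m_i$ rectangles. The type-$i$ rectangles of a gadget therefore have total height $X\in[R,mR]$.

The thread that the algorithm finishes last, with ties broken arbitrarily, is the *leader*. Only its last bar is made a direct predecessor of the next gadget. For $i=1,\dots,d$ in turn, we issue gadgets of type $i$ until their values $X$ sum to at least $kH$. The last leader precedes a final rectangle of type $0$ and height $H$. There are at most $G$ gadgets, so all bars together have height at most $1$. As the algorithm is deterministic, this process defines a fixed instance.

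*The algorithm's height.* Consider a gadget of type $i$. The lifetime of a row runs from its release until all its rectangles are complete. Call a row *disturbed* if a type-$i$ rectangle of a thread with smaller index starts during this half-open interval. Lifetimes within a thread are disjoint, and threads $1,\dots,s-1$ contain at most $2mD^{s-1}$ rectangles of type $i$. So the rectangles in disturbed rows have total height at most
$$\sum_{s=1}^R2mD^{s-1}\cdot mD^{-s}=\frac1{t_d}.$$

Suppose that more than $m_i$ rectangles of type $i$ are running. Take the largest index of a thread containing one of them, and let its current row have size $m_i-a$. More than $a$ of the running rectangles belong to threads of smaller index, so this row is disturbed. Such times therefore have measure at most $1/t_d$. Even then at most $kt_i<m_i+t_d$ rectangles of type $i$ run. If the gadget lasts for time $\Delta$, it follows that $X\le m_i\Delta+1$, and so $\Delta\ge(1-1/R)X/m_i$. Gadgets do not overlap in time, hence
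$$A(L)\ge H+\Bigl(1-\frac1R\Bigr)H\sum_{i=1}^d\frac k{m_i}.\tag{3}$$

*The optimal height.* First pack all leaders, one rectangle at a time. This takes height at most $mG$, plus their bars. The other threads and the final rectangle are now released and mutually independent.

Ignore the remaining bars for the moment, and treat each type $i\geq1$ separately in its $k$ lanes. In stage $z=1,\dots,D^R$, pack the $z$-th rows of all remaining threads of that type by list scheduling. A stage lasts at most its total height divided by $k$, plus $1$. Thus every type finishes within further time $H+mR+D^R$.

Now insert the bars, treating the at most $dD^R$ stage ends from latest to earliest. Suppose a stage ends at $\tau$ and its bars have total height $v$. Raise everything starting at or after $\tau$ by $1+v$. Everything starting before $\tau$ ends by $\tau+1$, so these bars fit in $S_2$ during $[\tau+1,\tau+1+v)$. Such a shift preserves disjointness and precedence. Finally, put the type-$0$ rectangle in its lane of $S_1$, directly after the leaders. We obtain
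$$OPT(L)\le H+mG+mR+(d+1)D^R+1.\tag{4}$$

Divide (3) by (4), and let first $H$, then $R$, then $d$ tend to infinity. This gives $\alpha+\beta\ge1+\sigma_k$. If the final rectangle is omitted, (3) loses its first term and (4) still holds. A chain meets at most one thread per gadget, so now $P(L)\le G+1$. The same limits give $\alpha\ge\sigma_k$. ∎

Together with Theorems 2, 4 and 6 this yields the table of the introduction.

**Corollary 1.** *Let $c_k$ and $a_k$ be the optimal absolute and asymptotic ratios of deterministic online algorithms. Then $a_2=2$ and $3\le c_2\le7$. As $k\to\infty$,*
$$\frac1{4k}\le a_k-T_\infty\le O\Bigl(\frac{\log\log k}k\Bigr),\qquad\frac1{4k}\le c_k-1-T_\infty\le O\Bigl(\sqrt{\frac{\log k\,\log\log k}k}\Bigr).$$

### 5.3 Offline algorithms

Our last result is conditional. It combines the lanes above with the pipelining reductions of Bazzi and Norouzi-Fard, and rests on their hypothesis.

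**Hypothesis** ([2, Hypothesis 5]). *For all constants $\eta,\delta>0$ and integers $\Lambda,Q>1$, the following cases are $\mathcal{NP}$-hard to distinguish. The input is a graph with layers $V_1,\dots,V_\Lambda$ of $N$ vertices each and edges between consecutive layers.*

- *YES: Every $V_j$ splits into parts $V_{j,0},\dots,V_{j,Q-1}$ of size at least $(1-\eta)N/Q$, such that every edge between $V_{j,a}$ and $V_{j+1,a'}$ has $a\le a'$.*
- *NO: Any two sets of at least $\delta N$ vertices, one in $V_j$ and one in $V_{j+1}$, are joined by an edge.*

**Theorem 9.** *Assume this hypothesis and $\mathcal P\ne\mathcal{NP}$, and fix $k$. If a deterministic polynomial-time offline algorithm has guarantee $(\alpha,\beta)$, then $\alpha\ge T_\infty$ and $\alpha+\beta\ge1+T_\infty$.*

*Proof.* Fix integers $d,Z$ and $0<\delta<1/2$. Put $\Lambda=Z(d+1)$, $Q=3\Lambda$ and $\eta=1/Q$. Divide the layers into rounds $0,\dots,Z-1$, and give the layers of each round the types $1,\dots,d,0$ in this order. A vertex of type $i\ge1$ becomes $k$ rectangles of type $i$ and height $1/N$. A vertex of type $0$ becomes one rectangle of width $\omega_0/(ZN)$ and height $\lambda$, where $\lambda\in\{1,1/N\}$ is chosen below. For each edge, all rectangles of its lower end precede all rectangles of its upper end.

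*YES case.* Number the vertices of each layer $0,\dots,N-1$, part by part. If vertex $z$ lies in part $a$, the bounds on the part sizes give
$$\frac{a-1}Q\le\frac zN<\frac{z+1}N\le\frac{a+2}Q.$$
Start vertex $z$ of layer $j$ in round $\rho$ at time $\rho+3j/Q+z/N$. Along an edge, the starting time grows by at least $1/N$ within a round and by at least $1$ between rounds. So precedence is respected. A vertex of type $i\ge1$ uses the $k$ lanes of that type, and no two vertices of that type overlap in time. All $ZN$ thin rectangles fit side by side in one lane of type $0$. Hence $OPT(L)\le Z+2$.

*NO case.* In any packing, say that a vertex starts with its first rectangle and finishes with its last. Let $y_j$ be the $\lceil\delta N\rceil$-th smallest starting time in $V_j$. Fewer than $\delta N$ vertices of $V_j$ start before $y_j$. For $j<\Lambda$, fewer than $\delta N$ finish after $y_{j+1}$, since otherwise one of them would have an edge to a vertex of $V_{j+1}$ started by $y_{j+1}$. So at least $(1-2\delta)N$ vertices of $V_j$ run entirely within $[y_j,y_{j+1}]$. This interval has length at least $(1-2\delta)/t_i$ for a layer of type $i\ge1$, and at least $\lambda$ for type $0$. The packing reaches height $y_\Lambda+\lambda$, so
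$$OPT(L)\ge Z\bigl(\lambda+(1-2\delta)T_d\bigr).$$

If $\alpha+\beta<1+T_\infty$, take $\lambda=1$. In the YES case the algorithm returns height at most $(\alpha+\beta)(Z+2)$. For large $d,Z$ and small $\delta$ this is below the NO bound, so the algorithm distinguishes the cases.

If $\alpha<T_\infty$, take $\lambda=1/N$, so that $P(L)\le\Lambda/N$. We may assume $N\ge\beta\Lambda$, since smaller graphs can be decided by enumeration. In the YES case the algorithm returns height at most $\alpha(Z+2)+1$. For large $d,Z$ and small $\delta$ this is again below the NO bound. ∎
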